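# Spectral Clustering Needs No Eigengap to Skip Re-Eigendecomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-sample extension lets spectral clustering handle $m$ new points without recomputing the eigenvectors of all $n+m$ points. Existing guarantees that the two computations agree rely on a gap in the population spectrum. We show that *relaxed* NCut needs no such gap, because sampling opens one. Suppose the weights are bounded above and below, and the $K$-th population Laplacian eigenvalue is bounded below one. Then, for every distribution, the $K$-th sample eigengap is at most $t$ with probability $\mathcal O(\sqrt n\,t+1/\sqrt n)$. The extended and recomputed eigenfunctions are uniformly within $\mathcal O(\sqrt{m/n})$ of each other in probability, up to an orthonormal transform. The expected loss in the objective is $\mathcal O(m/n^{3/2})$. We give matching lower bounds, so $m=o(n)$ is exactly the range in which recomputation can always be skipped. For *relaxed* RatioCut, every growing batch can destroy the eigenvector. Finally, we carry the guarantee over to cluster labels by adding a small random tilt to the Yu–Shi discretization.

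## 1 Introduction

Spectral clustering divides a sample into $K$ groups in two steps [von Luxburg, 2007]. It first computes $K$ eigenvectors of a graph Laplacian, which form the continuous solution. It then rounds them to a discrete solution, for instance by the orthonormal transform of Yu and Shi [2003]. The first step is expensive, and one would rather not repeat it whenever new points arrive. Li, Ouyang and Liu [2022] study the excess risk of both steps for *relaxed* RatioCut and *relaxed* NCut. Their GPOD algorithms extend the old eigenvectors to functions, evaluate them at the new points, and so avoid re-eigendecomposition on the overall sample.

However, a small excess risk does not imply that this shortcut returns what re-eigendecomposition would have returned. The usual argument for agreement compares both outputs with a common population limit, and so requires a gap after the $K$-th population eigenvalue [von Luxburg et al., 2008; Rosasco et al., 2010]. Without that gap there may be no limit, and independent samples can give unrelated clusterings [Ben-David et al., 2006]. Appendix A discusses earlier work in more detail.

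We therefore ask: **with no eigengap assumption, how many new points can be absorbed before the eigenvectors must be recomputed?** For *relaxed* NCut the answer is any $m=o(n)$. The proof reverses the usual order of argument. We first bound the gain in the objective from recomputation, using no gap. We then show that a small sample gap would let a fresh batch produce a larger gain than this bound allows. Small sample gaps are therefore rare, and the eigenspace is stable. Our contributions are the following.

- We prove what is, to our knowledge, the first distribution-free tail bound for the gaps between leading eigenvalues of a sampled normalized Laplacian. It is sharp down to the scale $1/n$.
- We determine the worst-case order of the loss from skipping re-eigendecomposition, and of the probability that the eigenspace changes substantially, for all $1\le m\le n$. Both the gap bound and stability fail for *relaxed* RatioCut.
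- We give a discretization whose extended and recomputed labels agree, with no margin or uniqueness assumption.

## 2 Preliminaries

Let $\rho$ be a probability measure on $\mathcal X$, and let $W$ be a symmetric measurable weight function. Let $x_1,\dots,x_N$ be independent draws from $\rho$. The first $n$ form the original sample and the last $m=N-n$ are new. Throughout, $1\le m\le n$ and $2\le K<n$. We write $\rho_j$ for the empirical measure of the first $j$ points, and $\mu(f)=\int f\,d\mu$. Matrix norms are Frobenius norms.

On $j$ points, let $\mathbf W=(W(x_i,x_l)/j)_{i,l\le j}$ and let $\mathbf D$ be its degree matrix. *Relaxed* RatioCut uses the first $K$ eigenvectors of $\mathbf L=\mathbf D-\mathbf W$. *Relaxed* NCut uses those of $\mathbf L_{rw}=\mathbf I-\mathbf D^{-1}\mathbf W$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathbf L_{rw}$, and put
$$\sigma_k(\rho_j)=1-\lambda_k,\qquad \gamma_j=\lambda_{K+1}-\lambda_K,\qquad \Lambda_j=\lambda_1+\dots+\lambda_K .$$

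For a probability measure $\mu$, define
$$W_\mu f(x)=\int W(x,y)f(y)\,d\mu(y),\quad d_\mu=W_\mu1,\quad P_\mu f=\frac{W_\mu f}{d_\mu},\quad L_\mu f=d_\mu f-W_\mu f,$$
$$a_\mu(f,g)=\mu(fW_\mu g),\qquad b_\mu(f,g)=\mu(d_\mu fg).$$
We also use $W_\mu$ for signed measures. A subscript $j$ stands for $\rho_j$. The operator $P_\mu$ is self-adjoint for the inner product $b_\mu$.

For a row of functions $U=(u_1,\dots,u_K)$, let $A_\mu(U)$ and $B_\mu(U)$ have entries $a_\mu(u_k,u_l)$ and $b_\mu(u_k,u_l)$. The *relaxed* NCut error of the span of $U$ is
$$F_\mu(U)=K-\operatorname{tr}\big(B_\mu(U)^{-1}A_\mu(U)\big).$$
When $B_\mu(U)=I$, this equals $\frac12\sum_k\iint W(x,y)(u_k(x)-u_k(y))^2\,d\mu\,d\mu$. Ky Fan's principle gives $F_j(U)\ge\Lambda_j$.

An eigenvector $\mathbf u$ of $\mathbf D^{-1}\mathbf W$ with eigenvalue $\sigma\ne0$ has the extension
$$u(x)=\frac1{\sigma\, j\,d_j(x)}\sum_{i\le j}W(x,x_i)\,\mathbf u_i. \tag{1}$$
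This is the formula that GPOD uses for NCut. It satisfies $u(x_i)=\mathbf u_i$, and $P_ju=\sigma u$ on all of $\mathcal X$. Let $U_j$ consist of the extensions of the first $K$ eigenvectors, normalized by $B_j(U_j)=I$. Ties may be broken in any measurable way.

## 3 Out-of-Sample Stability Bounds

### 3.1 Relaxed RatioCut

We begin by showing that stability is not automatic.

**Theorem 1.**

*(i) Let $\rho$ be uniform on the vertices of an equilateral triangle, and let $W$ be a Gaussian kernel. Whenever all three vertices are sampled, the second and third eigenvalues of $\mathbf L$ are equal.*

*(ii) Let $\rho$ be uniform on $[-1,1]$ and let $W(x,y)=\frac14(1+x^2+y^2+xy/2)$. Let $\mathbf u\in\mathbb R^n$ and $\mathbf u'\in\mathbb R^N$ be unit second eigenvectors of $\mathbf L$ on the original and overall samples. For every $\delta>0$ there is $C_\delta$ such that, for all large $n$ and all $1\le m\le n$, with probability at least $1-\delta$,*
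$$\Big|\sum_{i\le n}\mathbf u_i\mathbf u'_i\Big|\le\frac{C_\delta}{\sqrt m}.$$

**Remark 1.** Suppose $m\to\infty$, however slowly. By (ii), any vector that keeps the old coordinates $\mathbf u$ is at distance at least $1-o(1)$ from $\pm\mathbf u'$, in probability. No extension formula can repair this. Both examples satisfy Assumption 1 below with $K=2$, so the failure is due to the choice of Laplacian. The proof is in Appendix B.

### 3.2 Relaxed NCut

**Assumption 1.** *There are $c,\tau>0$ such that $c\le W\le1$ and $P_\rho$ has at least $K$ eigenvalues, counted with multiplicity, that are at least $\tau$.*

Li et al. [2022] also bound the weights above and below. The second condition keeps the denominator in (1) away from zero, and it allows the $K$-th and $(K+1)$-th population eigenvalues to coincide. We need neither smoothness nor positive definiteness. From now on, $C$ and $\kappa$ denote positive constants that depend only on $c$ and $\tau$. (The assumption forces $K\le1/(c\tau^2)$.)

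We compare extension with recomputation through
$$\mathcal R=F_N(U_n)-\Lambda_N,\qquad \Delta=\min_{Q\in O(K)}\ \sup_{x\in\mathcal X}|U_n(x)Q-U_N(x)| .$$
Thus $\mathcal R\ge0$ is the excess error of the extension on the overall sample, and $\Delta$ is the uniform distance between the two continuous solutions. If a required extension does not exist, we set $\mathcal R=2K$ or $\Delta=\infty$, respectively.

**Theorem 2.** *Under Assumption 1, $\ \mathbb E\,\mathcal R\le Cm/n^{3/2}$.*

**Remark 2.** This is smaller than the usual $n^{-1/2}$ risk scale by the factor $m/n$. The next theorem depends on that factor. The proof is in Appendix C.

**Theorem 3.** *Under Assumption 1, for every $t>0$,*
$$\mathbb P(\gamma_n\le t)\le C\Big(\sqrt n\,t+\frac1{\sqrt n}\Big).$$

**Remark 3.** Suppose two eigenfunctions $u,v$ have nearly equal eigenvalues. A new point shifts their eigenvalues apart through $L_n(u^2-v^2)$ and couples them through $L_n(uv)$. These effects cannot both be small, because
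$$(u^2-v^2)^2+4(uv)^2=(u^2+v^2)^2 .$$
So when $\gamma_n\ll\sqrt m/n$, rotating $u$ towards $v$ gains order $\sqrt m/n$ on average after $m$ arrivals. By Theorem 2, this situation has probability $\mathcal O(\sqrt{m/n})$. Appendix D gives the full argument.

**Theorem 4.** *Under Assumption 1, for every $0<s\le1$,*
$$\mathbb P(\Delta>s)\le\frac Cs\sqrt{\frac mn}.$$
*In particular, $\mathbb E\min(\Delta,1)^2\le C\sqrt{m/n}$.*

**Corollary 1.** *Under Assumption 1, let $0<s\le1$. With probability at least $1-Cm/(s\sqrt n)$ over the original sample, $\Delta\le s$ holds simultaneously for all choices of $m$ new points in $\mathcal X$.*

**Remark 4.** One can therefore absorb $o(n)$ random points, or $o(\sqrt n)$ adversarial ones. In a stream of $N$ independent points, suppose we recompute whenever the sample has grown by a factor $1+\beta^2$, where $0<\beta\le1$. This takes $\mathcal O(\beta^{-2}\log N)$ eigendecompositions and gives $\mathbb E\min(\Delta,1)^2\le C\beta$ at every time. The proofs are in Appendix E.

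One fixed example shows that these orders cannot be improved.

**Theorem 5.** *Let $\rho$ be uniform on $\{0,1\}^2$, let $W(x,y)=2^{-|x-y|^2}$, and let $K=2$. Then Assumption 1 holds with $c=1/4$ and $\tau=1/3$. For all large even $n$, all $1\le m\le n$ and all $1/n\le t\le1/\sqrt n$,*
$$\mathbb E\,\mathcal R\ge\kappa\frac m{n^{3/2}},\qquad \mathbb P(\gamma_n\le t)\ge\kappa\sqrt n\,t,\qquad \mathbb P\big(\Delta>\tfrac12\big)\ge\kappa\sqrt{\frac mn}.$$
*Moreover, if $m/\sqrt n\to\infty$ and $m/n\to0$, then with probability tending to one some choice of new points gives $\Delta>1/2$.*

**Remark 5.** A population gap $\gamma$ gives eigenspace error bounds of order $1/(\gamma\sqrt n)$ [Rosasco et al., 2010]. These say nothing when $\gamma\lesssim n^{-1/2}$. Theorems 2–4 hold uniformly over all population gaps, including zero. Theorem 5 is proved in Appendix F.

## 4 Algorithms

We now turn to the discrete solution. The first component of $U_j$ is a constant of absolute value at least one, so the normalized row $z_j=U_j/|U_j|$ is well defined. Let $\mathbf Z_j$ have rows $z_j(x_1),\dots,z_j(x_j)$, and let $\max(y)$ denote the largest coordinate of $y$. The Yu–Shi program, called POD by Li et al. [2022], minimizes over $R\in O(K)$ the discretization error
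$$\epsilon_j(R)=\min_{\mathbf Y}\frac1j\|\mathbf Y-\mathbf Z_jR\|^2=2-2\rho_j\big(\max(z_jR)\big),$$
where $\mathbf Y$ ranges over cluster indicator matrices. It may have several distant minimizers, so close embeddings need not receive the same labels.

### 4.1 Tilted POD

Fix $0<\eta\le1$. When the point $x_i$ arrives, give it an independent standard Gaussian row $\xi_i\in\mathbb R^K$, which it keeps. On $j$ points, the algorithm is as follows.

1. Form the $K\times K$ matrix $G_j=j^{-1/2}\sum_{i\le j}\sqrt{d_j(x_i)}\,U_j(x_i)^T\xi_i$.
2. Let $R_j$ maximize $\Psi_j(R)=\rho_j(\max(z_jR))+\eta\langle G_j,R\rangle$ over $O(K)$.
3. Give any point $x$, old or new, the label $\ell_j(x)=\arg\max_k\,(z_j(x)R_j)_k$.

The labels do not change if $U_j$ is replaced by $U_jQ$ with $Q\in O(K)$. Unlike GPOD, the algorithm does not refit the transform on the new batch.

**Theorem 6.** *Suppose Assumption 1 holds.*

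*(i) Given any points for which $U_j$ exists, $\ \mathbb E_\xi\,\epsilon_j(R_j)\le\min_R\epsilon_j(R)+2\eta K^{3/2}$.*

*(ii) For every $\delta>0$ there is $C_\delta$, depending only on $c,\tau,\delta$, such that with probability at least $1-\delta$ the labels $\ell_n$ and $\ell_N$ differ on at most a fraction*
$$\frac{C_\delta}\eta\sqrt{\frac mn}$$
*of the new points, and on at most the same fraction of the original points.*

**Remark 6.** For $m=o(n)$, take $\eta=(m/n)^{1/4}$. The discretization error is then asymptotically optimal, and the extended labels agree with those from rerunning both steps on all but a vanishing fraction of points. No permutation of cluster names is needed. The proof is in Appendix G.

## 5 Conclusions

For *relaxed* NCut, a random sample supplies its own eigengap, of order at least $n^{-1/2}$. As a result, extension can replace re-eigendecomposition for any $o(n)$ new points, even when the eigenspace has no population limit. The corresponding statement for *relaxed* RatioCut is false.

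Two limitations remain. The constants deteriorate as $c\to0$, so the results are aimed at a fixed bandwidth. Theorem 6 needs a positive tilt and a global maximizer. We have not proved label stability for $\eta=0$, or for the local optima found by alternating minimization.

## Appendix A: Related Work

Bengio et al. [2003] derive out-of-sample extensions and compare them experimentally with recomputed embeddings. Levin et al. [2019] study this comparison theoretically for random dot product graphs. There the embedding dimension is the rank of the model, which provides a gap. Von Luxburg et al. [2008] and Rosasco et al. [2010] prove convergence for isolated parts of the spectrum. The former also identify the localization of unnormalized eigenvectors that underlies Theorem 1(ii). We take our setting from Li et al. [2022], but use none of their theorems.

The closest results without uniqueness are those of Caponnetto and Rakhlin [2006] and Rakhlin and Caponnetto [2006]. They show that sampling noise separates competing empirical risk minimizers, which gives stability under $o(\sqrt n)$ changes of the sample. That principle is theirs. Their results concern averages of a fixed class of losses, whereas NCut has a pairwise objective and a sample-dependent constraint. For NCut we obtain sharp finite-sample rates and the full range $m=o(n)$. Theorem 1 shows that the principle does not extend to all spectral objectives.

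Anderson [1963] and Koltchinskii and Giné [2000] give limit laws for the splitting of repeated eigenvalues under a fixed distribution. Finite-sample gap bounds are known for Wigner matrices [Nguyen et al., 2017], and for Erdős–Rényi Laplacians and covariance matrices built from independent entries [Christoffersen et al., 2025a, 2025b]. Those proofs use an independence between entries that similarity matrices do not have.

The inequality $\mathcal R\ge\gamma_N\omega^2$ in Appendix E is the standard curvature bound; see Vu and Lei [2013]. Stabilizing an optimizer by a random linear term goes back to Mulmuley et al. [1987] and Kalai and Vempala [2005], and Lemma 6 is a version of that idea. Lemma 5 is an analogue for POD of the observation of Levrard [2018] that optimal $k$-means codebooks have little mass near their cell boundaries.

## Appendix B: Proof of Theorem 1

**(i)** Let $q<1$ be the weight between distinct vertices. Then $\mathbf L=q(\mathbf I-\mathbf 1\mathbf 1^T/n)+(1-q)\mathbf L'$, where $\mathbf L'$ is a Laplacian of three disjoint cliques. Its kernel is three-dimensional and contains $\mathbf 1$. So the second and third eigenvalues of $\mathbf L$ both equal $q$.

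**(ii)** The function $f(x)=x$ has $b_\rho(f,1)=0$ and $a_\rho(f,f)>0$, so Assumption 1 holds. We now drop the factor $1/4$, which does not affect eigenvectors.

Let $\bar x$ be the mean of the original sample, $\zeta_n=-\bar x/4$ and $y_i=x_i-\zeta_n$. The degrees are $\beta+y_i^2$, with $\beta$ independent of $i$. For a unit vector $\mathbf v\perp\mathbf 1$,
$$\mathbf v^T\mathbf L\mathbf v-\beta=\sum_iy_i^2\mathbf v_i^2-\frac1{2n}\Big(\sum_iy_i\mathbf v_i\Big)^2 .$$
By Cauchy–Schwarz, this lies between $\frac12\sum y_i^2\mathbf v_i^2$ and $\sum y_i^2\mathbf v_i^2$. Let $r_n$ be the distance from $\zeta_n$ to its second nearest sample point. Testing with a vector supported on the two nearest points gives $\sum y_i^2\mathbf u_i^2\le2r_n^2$. The same holds for $\mathbf u'$, with $\zeta_N$ and $r_N$. Since $\zeta_N-\zeta_n=(x_i-\zeta_n)-(x_i-\zeta_N)$,
$$|\zeta_N-\zeta_n|\,\Big|\sum_{i\le n}\mathbf u_i\mathbf u_i'\Big|\le\sqrt2\,(r_n+r_N). \tag{2}$$

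We use the following consequence of the local limit theorem [Petrov, 1975, Ch. VII]. A sum of $k$ independent copies of a fixed variable with bounded density and finite variance has density $\mathcal O(k^{-1/2})$.

First, $\zeta_N-\zeta_n=-(\sum_{i>n}x_i-m\bar x)/(4N)$. Hence $\mathbb P(|\zeta_N-\zeta_n|\le s\sqrt m/n)\le Cs$.

Second, condition on which original points lie in $[-\frac12,\frac12]$ and on their values. With probability $1-o(1)$, at least $n/4$ points lie outside this interval, and then $\zeta_n$ has conditional density at most $C\sqrt n$. Also $\mathbb P(|\zeta_n|>M/\sqrt n)\le M^{-2}$. For fixed $M,T$, large $n$ and $|z|\le M/\sqrt n$, the number of points within $T/n$ of $z$ is determined by the conditioning and has law $\mathrm{Bin}(n,T/n)$. Integrating over $z$ gives
$$\mathbb P(r_n>T/n)\le M^{-2}+o(1)+CM\,\mathbb P\big(\mathrm{Bin}(n,T/n)\le1\big).$$
Choosing $M$ and then $T$ large makes this arbitrarily small. The same applies to $r_N$, and (2) gives the claim. ∎

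## Appendix C: Proof of Theorem 2

The squared Hilbert–Schmidt norm of $P_\rho$ is $\iint W(x,y)^2/(d_\rho(x)d_\rho(y))\,d\rho\,d\rho\le1/c$. Hence $K\le1/(c\tau^2)$. Theorems 2–4 are trivial for $n\le C$, so we assume $n$ is large. The constants in $\mathcal O(\cdot)$ depend only on $c,\tau$.

If $P_\mu u=\sigma u$ everywhere, $b_\mu(u,u)=1$ and $\sigma\ge\tau/4$, then
$$\|u\|_\infty\le\frac{\mu(|u|)}{c\sigma}\le\frac4{\tau c^{3/2}}. \tag{3}$$
Let $\mathcal G=\{P_nf:\|f\|_\infty\le1\}$. This class is convex and symmetric, contains $1$, and is bounded by one. For $\mu=\rho_n$, an eigenfunction as in (3) equals $P_n(u/\sigma)$ and so belongs to $C\mathcal G$.

**Lemma 1.** *The event $\mathcal E_j=\{\sigma_K(\rho_j)\ge\tau/2\}$ fails with probability at most $Ce^{-j/C}$.*

*Proof.* Let $U$ be the first $K$ population eigenfunctions, which are bounded by (3). The entries of $A_j(U)$ and $B_j(U)$ have means within $C/j$ of those of $A_\rho(U)\succeq\tau I$ and $B_\rho(U)=I$. Changing one point changes them by at most $C/j$. By McDiarmid's inequality, $A_j(U)\succeq\frac\tau2B_j(U)\succ0$ with the required probability. The min–max principle finishes the proof. ∎

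Let $\bar\rho$ be the empirical measure of the new points. Put $\alpha=m/N\le\frac12$ and $\nu=\bar\rho-\rho_n$, so that $\rho_N=\rho_n+\alpha\nu$. Write $\|\cdot\|_N$ for the $L^2(\rho_N)$ norm, and define
$$\mathcal H=\{d_ng_1g_2,\ \ d_n^2g_1g_2g_3g_4\ :\ g_i\in\mathcal G\},$$
$$Z=\sup_{g\in\mathcal G}\|W_\nu g\|_N+\sup_{h\in\mathcal H}|\nu(h)|,\qquad Z_*=\sup_{h\in\mathcal H}|(\rho-\rho_n)(h)| .$$

**Lemma 2.** *We have $\mathbb EZ^2\le C/m$ and $\mathbb EZ_*^2\le C/n$.*

*Proof.* The total variation measure $|\nu|$ has mass at most $2$ and satisfies $\alpha|\nu|\le\rho_N$. Thus
$$|\nu|(|f|)\le\sqrt{2/\alpha}\,\|f\|_N. \tag{4}$$
Condition on the unordered collection of all $N$ points. The new points are then a uniform sample without replacement. For any $f$ determined by the collection, $\nu(f)=(\bar\rho-\rho_N)(f)/(1-\alpha)$, and therefore
$$\mathbb E\,\nu(f)^2\le4\|f\|_\infty^2/m. \tag{5}$$
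Write $w_z=W(\cdot,z)$. By (5), $\mathbb E\|W_\nu1\|_N^2=\mathbb E\int\nu(w_z)^2d\rho_N(z)\le4/m$. For $l=1,2$, set
$$Z_l^2=\int\nu\big(w_{z_1}\cdots w_{z_{2l}}/d_n^{\,l}\big)^2\,d\rho_N^{\otimes2l}(z).$$
We have $d_N-d_n=\alpha W_\nu1$. By (4), replacing $d_n$ with $d_N$ changes each value $\nu(\cdot)$ by at most $C\|W_\nu1\|_N$. After this replacement (5) applies. Hence $\mathbb EZ_l^2\le C/m$.

For $g=P_nf$ we have $W_\nu g(y)=\int\nu(w_yw_z/d_n)f(z)\,d\rho_n(z)$. Likewise, for $g_i=P_nf_i$,
$$\nu(d_n^{\,l}g_1\cdots g_{2l})=\int\nu\big(w_{z_1}\cdots w_{z_{2l}}/d_n^{\,l}\big)\prod_if_i(z_i)\,d\rho_n^{\otimes2l}(z).$$
Since $\rho_n\le2\rho_N$, Cauchy–Schwarz gives $Z\le C(Z_1+Z_2)$.

Finally, $(\rho-\rho_n)(h)$ is the conditional mean of $\nu(h)$ given the original sample. Taking $m=n$ and applying Jensen's inequality bounds $\mathbb EZ_*^2$. ∎

Put $\Theta=\alpha^{3/2}Z+\alpha^2Z^2$. Lemma 2 gives
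$$\mathbb E\Theta+\alpha\,\mathbb EZ_*\le Cm/n^{3/2}. \tag{6}$$

**Lemma 3.** *Let $U=(f_1,\dots,f_K)$ with $f_k\in C\mathcal G$, $B_n(U)=I$ and $A_n(U)=\operatorname{diag}(s_k)$. Uniformly over such $U$,*
$$F_N(U)=F_n(U)-\alpha\sum_k\nu(\psi_k)+\mathcal O(\Theta),\qquad \psi_k=2f_kW_nf_k-s_k\big(d_nf_k^2+W_n(f_k^2)\big).$$

*Proof.* For components $f,g$ of $U$, expanding $\rho_N=\rho_n+\alpha\nu$ gives
$$\begin{aligned}
a_N(f,g)-a_n(f,g)&=\alpha\,\nu(fW_ng+gW_nf)+\alpha^2\nu(fW_\nu g),\\
b_N(f,g)-b_n(f,g)&=\alpha\,\nu\big(d_nfg+W_n(fg)\big)+\alpha^2\nu(fg\,W_\nu1).
\end{aligned}$$
By (4), the last terms are $\mathcal O(\alpha^{3/2}Z)$. The functions $fW_ng=d_nfP_ng$, $d_nfg$ and $W_n(fg)=d_nP_n(fg)$ lie in $C\mathcal H$. So $A'=A_N(U)-A_n(U)$ and $B'=B_N(U)-I$ are $\mathcal O(\alpha Z)$.

Since $\rho_N\ge\rho_n/2$, we have $B_N\succeq I/4$. The identity $B_N^{-1}=I-B'+B_N^{-1}B'^2$ now gives
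$$\operatorname{tr}(B_N^{-1}A_N)=\operatorname{tr}A_n+\operatorname{tr}A'-\operatorname{tr}(B'A_n)+\mathcal O(\alpha^2Z^2).$$
Substituting the diagonal entries of $A'$ and $B'$ proves the lemma. ∎

*Proof of Theorem 2.* We bound the two terms in $\mathcal R=\big(F_N(U_n)-\Lambda_n\big)+\big(\Lambda_n-\Lambda_N\big)$.

**(1)** On $\mathcal E_n$, apply Lemma 3 to $U_n$. Given the original sample, $\nu(\psi_k)$ has mean $(\rho-\rho_n)(\psi_k)=\mathcal O(Z_*)$. By (6), the first term contributes at most $Cm/n^{3/2}$. By Lemma 1, the complement of $\mathcal E_n$ contributes at most $Ce^{-n/C}$.

**(2)** Fix $j\ge n$. Let $\mu_i$ be the empirical measure of the first $j+1$ points with $x_i$ removed. These measures average to $\rho_{j+1}$ and lie within $\mathcal O(1/j)$ of it in total variation. On $\mathcal E_{j+1}$, the matrices $A_\mu(U_{j+1})$ and $B_\mu(U_{j+1})$ are quadratic in $\mu$ with bounded kernels. Taylor expansion gives
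$$F_{\mu_i}(U_{j+1})=\Lambda_{j+1}+\mathcal L(\mu_i-\rho_{j+1})+\mathcal O(j^{-2}),$$
where $\mathcal L$ is linear and does not depend on $i$. The linear terms cancel when we average over $i$. Each left side is at least the optimal value for the sample without $x_i$, which is distributed as $\Lambda_j$. With Lemma 1, this gives $\mathbb E\Lambda_j\le\mathbb E\Lambda_{j+1}+C/j^2$. Summing over $n\le j<N$ yields $\mathbb E(\Lambda_n-\Lambda_N)\le Cm/n^2$. ∎

## Appendix D: Proof of Theorem 3

We may assume $t\le\tau/4$. The statement concerns only the original sample, so we are free to choose $m$. Work on $\mathcal E_n\cap\{\gamma_n\le t\}$. Let $u,v$ be the $K$-th and $(K+1)$-th extended eigenfunctions, and let $\sigma=\sigma_K(\rho_n)$. By (3), $u,v\in C\mathcal G$. Set
$$p=\frac{u^2-v^2}2,\qquad q=uv,\qquad h=(L_np,\,L_nq),\qquad Y=(Y_1,Y_2)=\sum_{i>n}h(x_i).$$
The symmetry of $W$ gives $\rho_n(h)=0$.

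**(1) The gain from a rotation.** Let $U^\theta$ be $U_n$ with its last component replaced by $f_\theta=u\cos\theta+v\sin\theta$. Lemma 3 applies to every $U^\theta$, with $s_K=\sigma-\gamma_n\sin^2\theta$. Since $W_nf_\theta=\sigma d_nf_\theta+\mathcal O(t)$ uniformly, we have $\psi_K=\sigma L_n(f_\theta^2)+\mathcal O(t)$. Also
$$f_\theta^2-f_0^2=(\cos2\theta-1)\,p+(\sin2\theta)\,q .$$
For every $\theta$ we have $\mathcal R\ge F_N(U^0)-F_N(U^\theta)$. Choosing $(\cos2\theta,\sin2\theta)$ in the direction of $Y$ gives
$$\mathcal R\ge\frac\sigma N\big(|Y|-Y_1\big)-Ct-C\Theta. \tag{7}$$

**(2) The variance of $h$ is bounded below.** If $b_n(f,1)=0$, then
$$b_n(f,f-P_nf)=\frac12\iint W(x,y)(f(x)-f(y))^2d\rho_nd\rho_n\ge c\min_s\rho_n\big((f-s)^2\big)\ge c\,b_n(f,f).$$
The last step uses $d_n\le1$. By Cauchy–Schwarz and $d_n\ge c$,
$$\rho_n\big((L_nf)^2\big)\ge c\,b_n(f-P_nf,\,f-P_nf)\ge c^3\,b_n(f,f).$$
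The orthonormality of $u,v$ gives $b_n(p,1)=b_n(q,1)=0$. It also gives
$$b_n(p,p)+b_n(q,q)=\frac14\rho_n\big(d_n(u^2+v^2)^2\big)\ge\frac{\big(\rho_n(d_n(u^2+v^2))\big)^2}{4\rho_n(d_n)}\ge1 .$$
Hence $\rho_n(|h|^2)\ge c^3$.

The components of $h$, and the function $|h|^2$, are linear combinations of boundedly many members of $\mathcal H$ with bounded coefficients. Thus $|\rho(h)|\le CZ_*$ and $\rho(|h|^2)\ge c^3-CZ_*$. So there is a constant $z_0>0$ such that $\rho(|h-\rho(h)|^2)\ge c^3/2$ on the event
$$\mathcal A=\mathcal E_n\cap\{\gamma_n\le t\}\cap\{Z_*\le z_0\}.$$
This event depends only on the original sample.

**(3) Comparison with Theorem 2.** Condition on an original sample in $\mathcal A$. Then $Y^\circ=Y-m\rho(h)$ is a sum of $m$ bounded, independent, centered vectors. It satisfies $\mathbb E|Y^\circ|^2\ge mc^3/2$ and $\mathbb E|Y^\circ|^4\le Cm^2$. By Hölder's inequality,
$$\mathbb E|Y^\circ|\ge\frac{(\mathbb E|Y^\circ|^2)^{3/2}}{(\mathbb E|Y^\circ|^4)^{1/2}}\ge\kappa\sqrt m .$$
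So the conditional mean of $|Y|-Y_1$ is at least $\kappa\sqrt m-CmZ_*$.

Integrate (7) over $\mathcal A$, and use $\mathcal R\ge0$, Theorem 2 and (6). We obtain constants $\kappa_1,C_1$ such that
$$\Big(\kappa_1\frac{\sqrt m}n-C_1t\Big)\mathbb P(\mathcal A)\le C\frac m{n^{3/2}}\qquad\text{for all }1\le m\le n .$$
Take $m=\lceil(2C_1nt/\kappa_1)^2\rceil$. If $m>n$, then $\sqrt n\,t$ is bounded below and the theorem is trivial. Otherwise,
$$\mathbb P(\mathcal A)\le C\sqrt{m/n}\le C\big(\sqrt n\,t+n^{-1/2}\big).$$
Lemmas 1 and 2 give $\mathbb P(\mathcal E_n^c)+\mathbb P(Z_*>z_0)\le C/n$, which completes the proof. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

The following lemma is deterministic.

**Lemma 4.** *Let $\{j,l\}=\{n,N\}$, and suppose $\sigma_K(\rho_n),\sigma_K(\rho_N)\ge\tau/4$. If every component of $U_j$ is within $\omega$ of the span of $U_l$ in the $b_l$-norm, then $\Delta\le C(\omega+\alpha)$.*

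*Proof.* Let $\Sigma_j$ be the diagonal matrix of the first $K$ eigenvalues of $P_j$. Since $\|(P_l-P_j)f\|_\infty\le C\alpha\|f\|_\infty$, we have $P_lU_j=U_j\Sigma_j+\mathcal O(\alpha)$ uniformly on $\mathcal X$.

Decompose $U_j=U_lM+V$ by $b_l$-orthogonal projection. Then $M$ is bounded, and $\|P_lV\|_\infty\le C\omega$. Applying $P_l$ gives, uniformly on $\mathcal X$,
$$U_j=U_lM'+\mathcal O(\omega+\alpha),\qquad M'=\Sigma_lM\Sigma_j^{-1}.$$
Since $B_l(U_j)=I+\mathcal O(\alpha)$, taking Gram matrices yields $M'^TM'=I+\mathcal O(\omega+\alpha)$. Hence $M'$ is within $\mathcal O(\omega+\alpha)$ of its orthogonal polar factor. ∎

*Proof of Theorem 4.* Work in $\mathbb R^N$ with the inner product $b_N$. Let $\pi_k\in[0,1]$ be the squared norm of the projection of the $k$-th unit eigenvector onto the span of $U_n$. Then $\sum_k\pi_k=K$. Define
$$\omega^2=\sum_{k\le K}(1-\pi_k)=\sum_{k>K}\pi_k ,$$
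the sum of the squared sines of the principal angles between the two spans. We have
$$\mathcal R=\sum_{k>K}\lambda_k\pi_k-\sum_{k\le K}\lambda_k(1-\pi_k)\ge\gamma_N\,\omega^2. \tag{8}$$
On $\mathcal E_n\cap\mathcal E_N$, the components of $U_n$ are bounded, so Lemma 4 gives $\Delta\le C_2(\omega+\alpha)$. If $s\le2C_2\alpha$, the claim is trivial. Otherwise $\Delta>s$ forces $\omega>s/(2C_2)$. For any $t>0$, Theorems 2 and 3 and Markov's inequality give
$$\mathbb P(\Delta>s)\le Ce^{-n/C}+\mathbb P(\gamma_N\le t)+\frac{C\,\mathbb E\mathcal R}{ts^2}\le C\Big(\sqrt n\,t+\frac1{\sqrt n}+\frac m{n^{3/2}ts^2}\Big).$$
Take $t=\sqrt m/(ns)$. Integrating the resulting tail bound against $2s\,ds$ gives the moment bound. ∎

*Proof of Corollary 1.* Let $C_3$ be a large constant. By Lemma 1 and Theorem 3, the event $\mathcal E_n\cap\{\gamma_n>C_3\alpha/s\}$ has the required probability. On it, $\alpha\le2s/C_3$, because $\gamma_n\le2$. For any new points, testing with $U_n$ gives
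$$\sigma_K(\rho_N)\ge\sigma_K(\rho_n)-C\alpha\ge\max\{\tau/4,\ \sigma_{K+1}(\rho_n)+\gamma_n/2\}.$$
A component $u'$ of $U_N$ with eigenvalue $\sigma'$ satisfies $\|P_nu'-\sigma'u'\|_\infty\le C\alpha$. Expanding in the eigenbasis of the original sample shows that $u'$ is within $C\alpha/\gamma_n\le Cs/C_3$ of the span of $U_n$ in the $b_n$-norm. Lemma 4 gives $\Delta\le Cs/C_3\le s$. ∎

## Appendix F: Proof of Theorem 5

**(1) Perturbation.** Let $\chi$ equal $1$ on one diagonal of the square and $-1$ on the other. Here $d_\rho=9/16$, and $P_\rho$ has eigenvalues $1,\frac13,\frac13,\frac19$. The last eigenfunction is $\chi$, so $L_\rho\chi=\chi/2$.

The eigenvalue $\frac13$ has a $b_\rho$-orthonormal basis $u,v$. The function $u$ takes opposite values at the two ends of the first diagonal and vanishes elsewhere, and $v$ does the same on the second diagonal. Thus
$$u^2=\tfrac{16}9(1+\chi),\qquad v^2=\tfrac{16}9(1-\chi),\qquad uv=0 .$$
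For a probability measure $\mu$ on the square, let $e(\mu)=\max_x|\mu(\{x\})-\frac14|$. In the population eigenbasis, $P_\mu$ is similar to the symmetric $4\times4$ matrix $B_\mu^{-1/2}A_\mu B_\mu^{-1/2}$. Expand $a_\mu$ and $b_\mu$ as in Lemma 3. The first-order change of the $(f,g)$ entry, for $f,g\in\{u,v\}$, is $\frac13\mu(L_\rho(fg))$. So this block equals
$$\tfrac13I+\tfrac8{27}\,\mu(\chi)\operatorname{diag}(1,-1)+\mathcal O(e^2).$$
Its coupling to the other two eigenvalues is $\mathcal O(e)$, and those eigenvalues are separated from $\frac13$. The sample matrix has only zero eigenvalues in addition. For small $e$, the gap is therefore
$$\gamma=\tfrac{16}{27}|\mu(\chi)|+\mathcal O(e^2). \tag{9}$$
The second eigenfunction is within $\mathcal O(e)$ of a unit vector in the span of $u,v$. If $e^2/|\mu(\chi)|$ is small, it is within $\mathcal O(e^2/|\mu(\chi)|)$ of $\pm u$ when $\mu(\chi)>0$, and of $\pm v$ when $\mu(\chi)<0$.

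**(2) The gap.** Fix a small absolute constant $\beta>0$. Let $S=n\rho_n(\chi)$ and
$$\mathcal A_r=\{e(\rho_n)\le\beta/\sqrt n,\ |S|\le r\},\qquad 0<r\le\sqrt n .$$
For even $n$, Stirling's formula shows that $S$ takes each even value in $[-\beta\sqrt n,\beta\sqrt n]$ with probability at least $\kappa/\sqrt n$. Given such a value, the differences of counts within the two diagonals are independent sums of random signs. For large $n$, both are at most $\beta\sqrt n$ in absolute value with probability at least $\kappa$, and then $e(\rho_n)\le\beta/\sqrt n$. Hence $\mathbb P(\mathcal A_r)\ge\kappa r/\sqrt n$.

On $\mathcal A_{nt}$, (9) gives $\gamma_n\le\frac{16}{27}t+C\beta^2/n\le t$. This proves the gap bound.

**(3) The eigenspace and the error.** Consider the events
$$\mathcal B_\pm=\{\pm m\bar\rho(\chi)\ge\sqrt m,\ \ e(\bar\rho)\le M/\sqrt m\}.$$
The probability of the first condition is positive for each $m$ and has a positive limit. By Chebyshev's inequality, $\mathbb P(\mathcal B_\pm)\ge\kappa$ for all $m$ once $M$ is a large absolute constant. On $\mathcal A_{\sqrt m/2}\cap\mathcal B_\pm$,
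$$\pm\rho_N(\chi)\ge\frac{\sqrt m}{4n},\qquad e(\rho_N)\le\frac\beta{\sqrt n}+\frac{M\sqrt m}n,\qquad \frac{e(\rho_N)^2}{|\rho_N(\chi)|}\le8\beta^2+\frac{8M^2}{\sqrt n}.$$
For small $\beta$ and large $n$, it follows that $\gamma_N\ge\sqrt m/(8n)$. The new second eigenfunction is then as close as we wish to $\pm u$ on $\mathcal B_+$, and to $\pm v$ on $\mathcal B_-$.

The old second eigenfunction is close to some $u\cos\theta+v\sin\theta$. So the quantity $\omega^2$ of Appendix E is close to $\sin^2\theta$ on $\mathcal B_+$ and to $\cos^2\theta$ on $\mathcal B_-$. On one of these two events, determined by the original sample, $\omega>1/2$. By independence this happens with probability at least $\kappa\sqrt{m/n}$. There, $\Delta\ge\omega>1/2$ because $d_N\le1$, and (8) gives $\mathcal R\ge\sqrt m/(32n)$. This proves the other two bounds.

**(4) Chosen points.** Let $m/\sqrt n\to\infty$ and $m/n\to0$, and place all new points at one vertex. With probability tending to one, $\rho_N(\chi)=\pm\alpha(1+o(1))$ and $e(\rho_N)=\mathcal O(\alpha)$, where the vertex determines the sign. As in (3), one of the two signs gives $\Delta>1/2$. ∎

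## Appendix G: Proof of Theorem 6

Let $\operatorname{mar}(y)$ be the difference between the two largest coordinates of $y$.

**Lemma 5.** *Let $z$ take values in the unit rows of $\mathbb R^K$, and let $\mu$ be a probability measure. If $R$ maximizes $\mu(\max(zR))+\langle T,R\rangle$ over $O(K)$, then for all $s>0$,*
$$\mu\{\operatorname{mar}(zR)\le s\}\le C(1+\|T\|)\,s .$$

*Proof.* Put $y=zR$ and $t=2Ks$. We may assume $t\le1$. For $k<l$, let $S=e_ke_l^T-e_le_k^T$. Comparing $R$ with $Re^{tS}$ and $Re^{-tS}$ and adding gives
$$\mu\big(\max(y+tyS)+\max(y-tyS)-2\max(y)\big)\le C(1+\|T\|)t^2. \tag{10}$$
The integrand is nonnegative by convexity.

Consider a point with $\operatorname{mar}(y)\le s$. Let $i_1,i_2$ be its top two indices and $w=e_{i_1}-e_{i_2}$. The integrand there is at least $t|ySw|-s$. By Lagrange's identity,
$$\sum_{k<l}(y_kw_l-y_lw_k)^2=2-\operatorname{mar}(y)^2\ge1 .$$
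So some pair has $|ySw|\ge1/K$, and its integrand is at least $s$. Summing (10) over all pairs proves the lemma. ∎

**Lemma 6.** *Let $H$ be continuous on $O(K)$, let $G$ have independent standard Gaussian entries, and let $\Psi=H+\eta\langle G,\cdot\rangle$. With probability at least $1-\delta$, every maximizer $R^*$ satisfies*
$$\Psi(R^*)-\Psi(R)\ge\kappa\delta\eta\,\|R-R^*\|^2\qquad\text{for all }R\in O(K).$$
*In particular, the maximizer is almost surely unique.*

*Proof.* Fix all entries of $G$ except $g=G_{kl}$. The function $\phi(g)=\max\Psi$ is convex with slopes in $[-\eta,\eta]$, so the measure $\phi''$ has mass at most $2\eta$. By the Hardy–Littlewood maximal inequality, outside a set of $g$ of Lebesgue measure $\mathcal O(\eta/M)$ we have $\phi''([g-t,g+t])\le Mt$ for all $t>0$. For such $g$, testing with $R$ and $R^*$ gives
$$\eta t\,|R_{kl}-R^*_{kl}|-\big(\Psi(R^*)-\Psi(R)\big)\le\phi(g+t)+\phi(g-t)-2\phi(g)\le Mt^2 .$$
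Optimizing over $t$ yields $\Psi(R^*)-\Psi(R)\ge\eta^2|R_{kl}-R^*_{kl}|^2/(4M)$. The Gaussian density is bounded, so we may take $M=CK^2\eta/\delta$ and apply a union bound over the entries. ∎

*Proof of Theorem 6.* Since $B_j(U_j)=I$, the matrix $G_j$ is standard Gaussian given the points.

**(i)** Let $R^\circ$ minimize $\epsilon_j$. Then $\epsilon_j(R_j)-\epsilon_j(R^\circ)\le2\eta\langle G_j,R_j-R^\circ\rangle$. The expectation of the right side is at most $2\eta\sqrt K\,\mathbb E\|G_j\|\le2\eta K^{3/2}$.

**(ii)** Put $\beta=\sqrt{m/n}$. We may assume $\beta$ is small in terms of $\delta$, since otherwise the claim is trivial. This also makes $n$ large.

Rotate $U_n$ by a matrix that attains $\Delta$ and depends only on the points. This leaves $\ell_n$ unchanged. Normalization is $1$-Lipschitz on vectors of norm at least one, so $|z_n-z_N|\le\Delta$.

On $\mathcal E_n\cap\mathcal E_N$, the coefficient of $\xi_i$ in $G_N-G_n$ is $\mathcal O((\Delta+\alpha)/\sqrt n)$ for $i\le n$, and $\mathcal O(1/\sqrt n)$ for $i>n$. Hence $\mathbb E_\xi\|G_N-G_n\|^2\le C(\Delta^2+\alpha)$. By Lemma 1, Theorems 3 and 4, and Markov's inequality, the following hold together with probability at least $1-\delta/2$:

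- the event $\mathcal S=\mathcal E_N\cap\{\gamma_N>0\}\cap\{\|G_N\|\le C_\delta\}$;
- the bound $\Delta+\|G_N-G_n\|\le C_\delta\beta$;
- the conclusion of Lemma 6 for $\Psi_n$, with $\delta/10$ in place of $\delta$.

Let $r=\|R_N-R_n\|$ and $y=z_NR_N$. Consider the function
$$J=\max(z_nR_n)-\max(z_nR_N)-\max(z_NR_n)+\max(z_NR_N).$$
Everywhere, $|J|\le2\Delta$. Where $\operatorname{mar}(y)>2(\Delta+r)$, all four vectors have the same top index, and so $|J|\le\Delta r$. Lemma 5 gives $\rho_N(|J|)\le\Delta r+C_\delta\Delta(\Delta+r)$. Since $\Psi_N(R_n)\le\Psi_N(R_N)$,
$$\begin{aligned}
\kappa\delta\eta\,r^2&\le(\Psi_n-\Psi_N)(R_n)-(\Psi_n-\Psi_N)(R_N)\\
&\le\eta\|G_n-G_N\|\,r+2\alpha r+\rho_N(|J|)\ \le\ C_\delta\beta(r+\beta).
\end{aligned}$$
Here $2\alpha r$ accounts for replacing $\rho_n$ by $\rho_N$. Thus $r\le C_\delta\beta/\eta$. The labels can therefore differ only where $\operatorname{mar}(y)\le s$, for a deterministic $s=C_\delta\beta/\eta$.

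When $\gamma_N>0$, the span of $U_N$ is unique, and the tilted maximizer is almost surely unique. So $\mathcal S$, and the function $y$ on $\mathcal S$, are invariant under permutations of the pairs $(x_i,\xi_i)$. By exchangeability and Lemma 5, every index $i\le N$ satisfies
$$\mathbb P\big(\mathcal S,\ \operatorname{mar}(y(x_i))\le s\big)=\mathbb E\big[\mathbf 1_{\mathcal S}\,\rho_N\{\operatorname{mar}(y)\le s\}\big]\le C_\delta s .$$
Apply Markov's inequality to the fraction of such indices among the new points, and then among the original points, each with failure probability $\delta/4$. ∎
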